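# How Large a Step Does Coordinate Memory Allow? Sharp Thresholds for Gradient Descent via JAGUAR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The JAGUAR estimator of Veprikov, Bogdanov, Minashkin and Beznosikov stores $d$ finite differences and refreshes one of them per iteration. Its guarantee for Gradient Descent uses the step $1/(4dL)$, so it needs as many function values in total as recomputing the whole gradient. We determine how large the step can be. Let $\ell\in[L/d,L]$ be the coordinate smoothness constant. On quadratics the threshold has order $1/(d\ell)$, and we give a criterion with the exact constant. On convex functions the method converges with a step of order $1/(d\sqrt{L\ell})$. This geometric mean is optimal: we construct strongly convex functions on which a constant multiple of that step diverges in mean square. The worst-case oracle complexity of the method is therefore of order $d\sqrt{L\ell}/\mu$, up to the usual logarithm. This improves the known bound by a factor of up to $\sqrt d$, and by up to $d$ on quadratics.

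***Keywords:*** zero-order optimization, stale partial derivatives, heavy-ball method, mean-square stability.

## 1 Introduction

A method that sees only noisy values $f_\delta$ of a function $f:\mathbb R^d\to\mathbb R$ can rebuild the gradient from $2d$ oracle calls:

$$
\widetilde\nabla f_\delta(x)=\sum_{i=1}^d\frac{f_\delta(x+\tau e_i)-f_\delta(x-\tau e_i)}{2\tau}\,e_i. \tag{1}
$$

Veprikov et al. [1] call (1) the full-approximation and propose a cheaper substitute, JAGUAR. It keeps a vector $h$ of old finite differences, recomputes one random entry, and passes the whole of $h$ to the optimizer.

For $L$-smooth functions with Polyak–Łojasiewicz (PL) constant $\mu$, they prove that Gradient Descent (GD) via JAGUAR with step $1/(4dL)$ needs $\mathcal O((dL/\mu)\log(1/\varepsilon))$ iterations [1, Theorem 4]. Compared with (1), an iteration is $d$ times cheaper and the step is $d$ times shorter. The bound thus shows no overall saving.

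The short step comes from a proof that keeps $h$ close to the current gradient. The method itself might converge without this property, which suggests three questions.

- *What is the largest step with which GD via JAGUAR converges?*
- *Can the memory reduce the total number of oracle calls?*
- *Do quadratic functions determine the answer?*

### 1.1 Our contributions

The answers involve the coordinate smoothness constant $\ell$. The ratio $L/\ell$ lies between $1$ and $d$. It has order $d$, for example, in least squares with strongly correlated features.

- **Quadratics** (Section 2.2). The method converges for every $\gamma\le1/(d\ell)$, whatever the off-diagonal entries of the Hessian are. If the diagonal is constant, it diverges for $\gamma>1/(d\ell-L/2)$.
- **Convex functions** (Section 2.3). Under quadratic growth, the method converges linearly with $\gamma=1/(64d\sqrt{L\ell})$, down to a noise floor. The algorithm and its initialization are those of [1].
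- **A matching obstruction** (Section 2.4). Every step $\gamma\ge C/(d\sqrt{L\ell})$ diverges on some strongly convex function with the same constants. Quadratics therefore overestimate the safe step by a factor of order $\sqrt{L/\ell}$.

### 1.2 Related work

The memory update goes back to SEGA [2], which adds a correction that makes the estimator unbiased. On unconstrained strongly convex problems, randomized coordinate descent has complexity of order $d\ell/\mu$ [3]. SEGA matches this when $f$ is smooth with respect to a matrix whose diagonal is at most $\ell$ [2]. We do not claim a faster method than these. Our results show that the uncorrected memory matches them on quadratics and provably falls behind them on convex functions.

Nandhan et al. [4] use JAGUAR in a boosted Frank–Wolfe method. Liang et al. [5] study a closely related scheme and bound the error caused by stale entries. We know of no analysis of GD via JAGUAR that admits steps beyond order $1/(dL)$, and of no instability result for it. Table 1 compares the bounds.

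**Table 1.** Oracle calls with a constant step, omitting logarithms.

| Method | Functions | Oracle calls | Step threshold of JAGUAR |
|---|---|---|---|
| GD with (1) | PL | $\mathcal O(dL/\mu)$ | n/a |
| Coordinate descent [3] | strongly convex | $\mathcal O(d\ell/\mu)$ | n/a |
| GD via JAGUAR [1] | PL | $\mathcal O(dL/\mu)$ | at least $1/(4dL)$ |
| GD via JAGUAR, Theorem 1 | quadratic | $\mathcal O(d\ell/\mu)$ | $\Theta(1/(d\ell))$ |
| GD via JAGUAR, Theorems 2, 3 | strongly convex | $\Theta(d\sqrt{L\ell}/\mu)$ | $\Theta(1/(d\sqrt{L\ell}))$ |

We treat JAGUAR as a noisy heavy-ball method [6]. Gaps between quadratic and convex behavior are known for the deterministic heavy-ball method [7, 8]. The gap found here has a different cause, namely the noise that the memory generates. Second-moment dynamics of momentum with sparse stochastic gradients are studied in [9].

The proofs borrow four tools: the extrapolated sequence of heavy-ball analysis [10], the sup-convolution of Lasry and Lions [11], the use of an anchor point to pay for variance [12], and differential-equation approximation of Markov chains [13].

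## 2 Main results

The problem is $f^*:=\min_{x\in\mathbb R^d}f(x)$ with $d\ge2$. The set $X^*$ of minimizers is nonempty, $\|\cdot\|$ is the Euclidean norm, and $F_k:=f(x^k)-f^*$.

**Assumption 1 (Convexity and smoothness).** The function $f$ is convex and $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Coordinate smoothness).** $|\nabla_if(x+te_i)-\nabla_if(x)|\le\ell|t|$ for all $x$, $t$ and $i$.

**Assumption 3 (Quadratic growth).** $f(x)-f^*\ge\frac\mu2\operatorname{dist}^2(x,X^*)$ for all $x$.

**Assumption 4 (Bounded oracle noise).** The oracle returns $f_\delta(x)=f(x)+\delta(x)$ with $|\delta(x)|\le\Delta$.

Assumption 3 follows from $\mu$-strong convexity, and also from the PL condition $\|\nabla f\|^2\ge2\mu(f-f^*)$ [14]. Throughout we take

$$
0<\mu\le\ell\le L\le d\ell .
$$

The smallest valid constants satisfy $\ell\le L\le d\ell$ (Appendix A.1). The inequality $\mu\le\ell$ is automatic under strong convexity, and otherwise one may enlarge $\ell$.

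### 2.1 JAGUAR as a momentum method

> **Algorithm 1.** GD via JAGUAR [1, Algorithm 4]
>
> **Input:** $x^0$, $\gamma$, $\tau$ and $h^0=\widetilde\nabla f_\delta(x^0)$.
>
> **For** $k=0,1,2,\dots$
> 1. Draw $i_k$ uniformly from $\{1,\dots,d\}$ and let $P_k=e_{i_k}e_{i_k}^\top$.
> 2. Set $h^{k+1}=h^k+P_k(\widetilde\nabla f_\delta(x^k)-h^k)$, which takes two oracle calls.
> 3. Set $x^{k+1}=x^k-\gamma h^{k+1}$.

We use the notation

$$
p=\tfrac1d,\qquad \eta=\gamma d,\qquad g^k=\nabla f(x^k),\qquad \tilde g^k=\widetilde\nabla f_\delta(x^k),\qquad w^k=\tilde g^k-h^k .
$$

The symbol $\mathbb E_k$ denotes expectation over $i_k$ given the past.

**Lemma 1.** *With $\xi^k=(P_k-pI)w^k$,*

$$
h^{k+1}=(1-p)h^k+p\tilde g^k+\xi^k,\qquad \mathbb E_k\xi^k=0,
$$

$$
\mathbb E_k\|\xi^k\|^2\le p\|w^k\|^2,\qquad \mathbb E_k\|\xi^k\|_1^2\le4p\|w^k\|^2 .
$$

The proof is in Appendix A.2.

**Discussion.** Algorithm 1 is the heavy-ball method with momentum $1-1/d$, plus a noise whose $\ell_1$ and Euclidean norms obey the same bound. The curvature that this noise feels is therefore $\ell$ rather than $L$. Its size, however, is set by the trajectory, and the step threshold measures the strength of this feedback.

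### 2.2 Quadratic case

**Theorem 1 (Threshold and rate on quadratics).** *Let $f$ be quadratic with Hessian $\mu I\preceq H\preceq LI$ and $H_{ii}\le\ell$, and let $\Delta=0$. Put*

$$
B=\gamma H\left(I+\tfrac\gamma2H\right)^{-1}.
$$

1. *If $B_{ii}<1/d$ for all $i$, then $\mathbb EF_k\to0$ for every $x^0$.*
2. *If $B_{ii}>1/d$ for all $i$, then $\sup_k\mathbb EF_k=\infty$ for every $x^0\notin X^*$.*
3. *For $\gamma=1/(2d\ell)$,*

$$
\mathbb E\|\nabla f(x^N)\|^2\le\Big(1+\frac{2L}\ell\Big)\exp\Big(-\frac{\mu N}{8d\ell}\Big)\|\nabla f(x^0)\|^2 .
$$

The proof is in Appendix B.

**Discussion.** We have $\gamma H/(1+\gamma L/2)\preceq B\prec\gamma H$. Hence every $\gamma\le1/(d\ell)$ converges. If all $H_{ii}=\ell$, every $\gamma>1/(d\ell-L/2)$ diverges. The two values differ by a factor of at most $2$, and they agree asymptotically when $L=o(d\ell)$.

For $L$ of order $d\ell$, the admissible step has order $1/L$. Two function values per iteration then support the same step as the exact gradient, up to a constant.

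### 2.3 Convex case

**Theorem 2 (Convergence rate on convex functions).** *Under Assumptions 1–4, Algorithm 1 with $\gamma=1/(64d\sqrt{L\ell})$ satisfies*

$$
\mathbb EF_N=\mathcal O\left(\sqrt{\frac L\ell}\,F_0\exp\Big(-\frac{\mu N}{1024\,d\sqrt{L\ell}}\Big)+\frac{d\ell^2\tau^2+d\Delta^2/\tau^2}\mu\right).
$$

**Corollary 1.** *Let $\varepsilon\le F_0/2$, $\tau=c_1\sqrt{\varepsilon\mu}/(\sqrt d\,\ell)$ and $\Delta\le c_1^2\varepsilon\mu/(d\ell)$, where $c_1$ is a small absolute constant. Then $\mathbb EF_N\le\varepsilon$ is reached with*

$$
\mathcal O\left(\frac{d\sqrt{L\ell}}\mu\log\frac{LF_0}{\ell\varepsilon}\right)\ \text{oracle calls.}
$$

Both statements are proved in Appendix C.

**Discussion.** In comparison with [1, Theorem 4], the constant $L$ becomes $\sqrt{L\ell}$ in the rate and $\ell$ in the noise floor. We need convexity, which that theorem does not. The numerical constants are not optimized.

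The proof never shows that $h^k$ approximates $g^k$. It builds an energy in which fluctuations of the gradient are dissipated with coefficient $1/L$, while the noise returns them with coefficient $\ell\eta^2$. The two balance at $\eta\asymp1/\sqrt{L\ell}$.

### 2.4 The geometric mean is optimal

**Theorem 3 (Divergence above the threshold).** *There are absolute constants $C>0$ and $0<c\le1/8$ with the following property. Let $\mu\le c\ell$, $\ell\le L\le d\ell$, $\Delta=0$, $\tau>0$ and*

$$
\gamma\ge\frac C{d\sqrt{L\ell}} .
$$

*Then there are a $\mu$-strongly convex function satisfying Assumptions 1 and 2 and a point $x^0$ for which Algorithm 1 has $\sup_k\mathbb EF_k=\infty$.*

**Corollary 2.** *Let $\mu\le c\ell$ and $\Delta=0$. Suppose that a step $\gamma$ keeps $\mathbb EF_k$ bounded for every $x^0$ and every $\mu$-strongly convex function satisfying Assumptions 1 and 2. Then on $f(x)=\frac\mu2\|x\|^2$ it needs*

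$$
\Omega\left(\frac{d\sqrt{L\ell}}\mu\log\frac{F_0}\varepsilon\right)
$$

*iterations to reach $\mathbb EF_N\le\varepsilon$.*

Both statements are proved in Appendix D.

**Discussion.** Informally, the example is a feedback loop with four stages.

1. The iterate oscillates quickly along a stiff direction that is spread over many coordinates.
2. The entries of $h$ record this oscillation at unrelated phases, so $\|x\|$ grows.
3. A convex coupling turns the growth of $\|x\|$ into directed motion.
4. This motion hits a stiff wall, and the impact restarts the oscillation with a larger amplitude.

Stages 3 and 4 need non-quadratic terms. The growth is not a rare event: each cycle succeeds with probability tending to one as the example becomes stiffer (Lemma 3).

## 3 Conclusion

The memory in JAGUAR does save oracle calls relative to GD with the full-approximation. The saving is $L/\ell$ on quadratics and, in the worst case, $\sqrt{L/\ell}$ on strongly convex functions. In both classes the step threshold is determined up to absolute constants.

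We leave open the threshold for non-convex PL functions, and whether the example of Theorem 3 can be made to diverge almost surely.

## References

1. A. Veprikov, A. Bogdanov, V. Minashkin, A. Beznosikov. New aspects of black box conditional gradient: variance reduction and one point feedback. arXiv:2409.10442, 2024.
2. F. Hanzely, K. Mishchenko, P. Richtárik. SEGA: variance reduction via gradient sketching. *NeurIPS*, 2018.
3. Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.* 22(2), 2012.
4. N. Nandhan, A. Khademi, A. Silveti-Falls. Boosted stochastic Frank–Wolfe for constrained nonconvex optimization. arXiv:2605.25255, 2026.
5. C. Liang, X. Sun, Q. Wang, D. Rakita. Turning stale gradients into stable gradients: coherent coordinate descent with implicit landscape smoothing for lightweight zeroth-order optimization. arXiv:2605.14373, 2026.
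6. B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4(5), 1964.
7. L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26(1), 2016.
8. B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
9. K. Everett, E. Paquette. Dynamics of stochastic momentum with sparse updates in high dimensions. arXiv:2605.28961, 2026.
10. E. Ghadimi, H. R. Feyzmahdavian, M. Johansson. Global convergence of the heavy-ball method for convex optimization. *European Control Conference*, 2015.
11. J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55, 1986.
12. Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. *STOC*, 2017.
13. R. W. R. Darling, J. R. Norris. Differential equation approximations for Markov chains. *Probab. Surveys* 5, 2008.
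14. H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

# Supplementary Material

We normalize $f^*=0$. Symbols introduced in Appendices B, C and D are local to that appendix. The index $k$ is dropped when it is clear, and a superscript $+$ denotes the next iterate.

## A Auxiliary lemmas and facts

### A.1 Smoothness in the $\ell_1$ norm

Let $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. Every vector $v$ is a convex combination of the vectors $\pm\|v\|_1e_i$. Convexity and Assumption 2 therefore give

$$
0\le D_f(x+v,x)\le\tfrac\ell2\|v\|_1^2\le\tfrac{d\ell}2\|v\|^2. \tag{2}
$$

In particular $f$ is $d\ell$-smooth. Taking $v=\pm\tau e_i$ gives

$$
\|\tilde g^k-g^k\|\le\chi:=\sqrt d\,(\ell\tau+\Delta/\tau). \tag{3}
$$

### A.2 Proof of Lemma 1

The recursion restates step 2 of the algorithm. Since $\mathbb E_kP_k=pI$, we have $\mathbb E_k\xi=0$ and $\mathbb E_k\|\xi\|^2=p(1-p)\|w\|^2$. Finally,

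$$
\|\xi\|_1\le|w_{i_k}|+p\|w\|_1=|w_{i_k}|+\mathbb E_k|w_{i_k}|,
$$

so $\mathbb E_k\|\xi\|_1^2\le4\,\mathbb E_kw_{i_k}^2=4p\|w\|^2$. ∎

### A.3 A sup-convolution that keeps coordinate smoothness

**Lemma 2.** *Under Assumptions 1 and 2, the function*

$$
\Gamma(y,b)=\sup_{\zeta\in\mathbb R^d}\big\{f(y+\zeta)-\langle b,\zeta\rangle-L\|\zeta\|^2\big\}
$$

*is nonnegative and jointly convex. For all $x$, $y$, $b$ and every centered random vector $v$ with finitely many values:*

1. $\Gamma(x,b)\le f(x)+\frac1{2L}\|\nabla f(x)-b\|^2$;
2. $\Gamma(y,b)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{4L}\|\nabla f(x)-b\|^2$;
3. $\mathbb E\,\Gamma(y+v,b)\le\Gamma(y,b)+\ell\,\mathbb E\|v\|_1^2$.

*Proof.* The choice $\zeta=0$ gives $\Gamma\ge0$, and a supremum of convex functions is convex. For part 1, bound $f(x+\zeta)$ above by $L$-smoothness and maximize over $\zeta$. For part 2, bound $f(y+\zeta)$ below by the linearization at $x$ and maximize.

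For part 3, note that the maximized function is strongly concave. Let $\hat\zeta$ be its maximizer at $(y,b)$ and put $\hat y=y+\hat\zeta$, so that $\nabla f(\hat y)=b+2L\hat\zeta$. Substituting $\hat\zeta+\zeta$ for $\zeta$ gives

$$
\Gamma(y+v,b)=\Gamma(y,b)+\langle\nabla f(\hat y),v\rangle+\sup_\zeta\big\{D_f(\hat y+v+\zeta,\hat y)-L\|\zeta\|^2\big\}.
$$

By convexity, (2) and $L$-smoothness,

$$
D_f(\hat y+v+\zeta,\hat y)\le\tfrac12D_f(\hat y+2v,\hat y)+\tfrac12D_f(\hat y+2\zeta,\hat y)\le\ell\|v\|_1^2+L\|\zeta\|^2 .
$$

The supremum is thus at most $\ell\|v\|_1^2$. Taking expectations removes the linear term. ∎

### A.4 Gronwall's inequality

Let $\Phi(t,\cdot)$ be $\Lambda$-Lipschitz. Suppose that a bounded function $X$ satisfies $X(t)=X(0)+\int_0^t\Phi(t',X(t'))\,dt'$ up to an error of norm at most $\epsilon$. If $X_*$ is an exact solution, then

$$
\|X(t)-X_*(t)\|\le\big(\epsilon+\|X(0)-X_*(0)\|\big)e^{\Lambda t}.
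$$

In this situation we say that $X$ *solves the equation up to* $\epsilon$.

## B Proof of Theorem 1

Central differences are exact on quadratics, so $w=g-h$. Put $A=\gamma H$ and $W=(I+A/2)^{-1}$. Then $B=WA$ and $W+B/2=I$. With $w'=(I-P_k)w$, one iteration reads

$$
h^+=h+P_kw,\qquad g^+=g-Ah^+,\qquad w^+=w'-Ah^+ .
$$

### B.1 An exact identity

Define

$$
V=\langle Ww,\,w+Ah\rangle+\big(d-\tfrac12\big)\langle Bh,h\rangle .
$$

Then $V^+=\langle Ww',w'\rangle-\langle Bh^+,w'\rangle+(d-\frac12)\langle Bh^+,h^+\rangle$. For any matrix $M$ we have $\mathbb E_kP_kMP_k=p\operatorname{Diag}M$. Hence

$$
\begin{aligned}
\mathbb E_k\langle Ww',w'\rangle&=\langle w,[(1-2p)W+p\operatorname{Diag}W]w\rangle,\\
\mathbb E_k\langle Bh^+,w'\rangle&=(1-p)\langle Bh,w\rangle+p\langle w,[B-\operatorname{Diag}B]w\rangle,\\
\mathbb E_k\langle Bh^+,h^+\rangle&=\langle Bh,h\rangle+2p\langle Bh,w\rangle+p\langle w,(\operatorname{Diag}B)w\rangle .
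\end{aligned}
$$

In $\mathbb E_kV^+-V$ the terms $\langle Bh,w\rangle$ cancel. Using $W+B/2=I$ in the remaining terms, we obtain

$$
\mathbb E_kV_{k+1}=V_k-\sum_{i=1}^d\Big(\frac1d-B_{ii}\Big)(w_i^k)^2. \tag{4}
$$

We also need the implication

$$
\sum_k\mathbb E\|w^k\|^2<\infty\quad\Longrightarrow\quad w^k,\ h^k,\ g^k\to0\ \text{ in mean square}. \tag{5}
$$

It holds because $Ah^+=w'-w^+$, the matrix $A$ is invertible, and $g=w+h$.

### B.2 The threshold

*Part 1.* Here $\operatorname{tr}B<1$, so $B\prec I$ and $A\prec2I$. Therefore

$$
V=\big\|W^{1/2}(w+\tfrac12Ah)\big\|^2+\big\langle B\big((d-\tfrac12)I-\tfrac14A\big)h,h\big\rangle\ge0 .
$$

Summing (4) gives $\sum_k\mathbb E\|w^k\|^2<\infty$, and (5) applies.

*Part 2.* Since $w^0=0$ and $h^0=g^0\ne0$, we have $V_0>0$. By (4), $\mathbb EV_k$ is nondecreasing.

Suppose that $\mathbb EF_k$ is bounded. Then so is $\mathbb EV_k$, because $h^{k+1}=(x^k-x^{k+1})/\gamma$. Now (4) gives $\sum_k\mathbb E\|w^k\|^2<\infty$, and (5) gives $\mathbb EV_k\to0$. This contradicts $\mathbb EV_k\ge V_0>0$.

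### B.3 The rate

For $\gamma=1/(2d\ell)$ we have $B_{ii}\le p/2$ and $\operatorname{tr}A\le1/2$. Thus $A\preceq\frac12I$ and $\frac45I\preceq W\preceq I$. From $|\langle Ww,Ah\rangle|\le\frac12\langle Ww,w\rangle+\frac14\langle Bh,h\rangle$ we get

$$
\tfrac25\|w\|^2\le V\le\tfrac32\|w\|^2+d\langle Ah,h\rangle .
$$

Define

$$
\mathcal L=\|g\|^2-\|w\|^2+2\langle Ah,h\rangle+4V\ \ge\ \|g\|^2 .
$$

Since $g-w'=h^+$, we have $\|g^+\|^2-\|w^+\|^2+2\langle Ah^+,h^+\rangle=\|g\|^2-\|w'\|^2$. Together with (4) and $\mathbb E_k\|w'\|^2=(1-p)\|w\|^2$, this gives

$$
\mathbb E_k\mathcal L^+\le\mathcal L-p\|w\|^2-2\langle Ah,h\rangle .
$$

On the other hand, $\|g\|^2\le2\|h\|^2+2\|w\|^2$, $\|h\|^2\le\langle Ah,h\rangle/(\gamma\mu)$ and $d\le1/(2\gamma\mu)$. So

$$
\mathcal L\le7\|w\|^2+\Big(6d+\frac2{\gamma\mu}\Big)\langle Ah,h\rangle\le\frac4{\gamma\mu}\big(p\|w\|^2+2\langle Ah,h\rangle\big).
$$

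Hence $\mathbb E\mathcal L_N\le(1-\gamma\mu/4)^N\mathcal L_0$. Finally, $w^0=0$ gives $\mathcal L_0\le(1+4d\gamma L)\|g^0\|^2$. This proves part 3. ∎

## C Proof of Theorem 2 and Corollary 1

Put $\kappa=\ell\eta^2$, $\theta=\mu\eta$ and $\beta=2\gamma(2d-1)$. From $\eta=1/(64\sqrt{L\ell})$ and $\mu\le\ell\le L\le d\ell$,

$$
\kappa=\frac1{4096L},\qquad \theta\le\eta\ell\le\frac1{64},\qquad \gamma L\le\frac1{64},\qquad \frac1L\le64\eta,\qquad 2\eta\le\beta\le4\eta. \tag{6}
$$

Set $x^{-1}=x^0+\gamma h^0$. Convexity gives, for all $k\ge0$,

$$
\gamma\langle g^k,h^k\rangle\le F_{k-1}-F_k. \tag{7}
$$

For a sequence $X_k$ write $\mathcal DX_k=d\,(\mathbb E_kX_{k+1}-X_k)$.

### C.1 Auxiliary sequences

Define a slower average of the gradient estimates by

$$
b^0=\frac{d-1}{2d-1}h^0,\qquad b^{k+1}=\big(1-\tfrac p2\big)b^k+\tfrac p2\tilde g^k .
$$

Put $u^k=\tilde g^k-b^k$ and $m^k=h^k-b^k$, so that $w=u-m$. Define also

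$$
y^k=x^k-2\gamma(d-1)h^k+\beta b^k,\qquad z^k=x^k-\gamma(d-1)h^k .
$$

Then $y^0=x^0$, $y^{k+1}=x^k-\frac\beta2h^{k+1}+\beta b^{k+1}$ and $z^{k+1}=x^k-\eta h^{k+1}$. Lemma 1 and the identity $\frac\beta2(1-p)=2\gamma(d-1)(1-\frac p2)$ give

$$
y^{k+1}=\big(1-\tfrac p2\big)y^k+\tfrac p2x^k-\tfrac\beta2\xi^k,\qquad z^{k+1}=z^k-\gamma\tilde g^k-\eta\xi^k. \tag{8}
$$

### C.2 The energy inequality

Let $\Gamma_k=\Gamma(y^k,b^k)$. By (8), the pair $(y^{k+1},b^{k+1})$ is a convex combination of $(y^k,b^k)$ and $(x^k,\tilde g^k)$, plus centered noise in its first component. Apply part 3 of Lemma 2 with Lemma 1, then joint convexity, then part 1 with (3):

$$
\mathcal D\Gamma_k\le\tfrac12(F_k-\Gamma_k)+16\kappa\|w\|^2+\frac{\chi^2}{4L}. \tag{9}
$$

Part 2 of Lemma 2, inequality (7) and $\|g-b\|^2\ge\frac12\|u\|^2-\chi^2$ give

$$
\tfrac12(F_k-\Gamma_k)\le(d-1)(F_{k-1}-F_k)-\tfrac\beta2\langle g,b\rangle-\frac{\|u\|^2}{16L}+\frac{\chi^2}{8L}.
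$$

Next, $b^+=b+\frac p2u$, so

$$
\mathcal D\big[\tfrac\beta2\|b^k\|^2\big]=\tfrac\beta2\langle b,u\rangle+\tfrac{\beta p}8\|u\|^2\le\tfrac\beta2\langle g,b\rangle-\tfrac\beta4\|b\|^2+\tfrac\beta4\chi^2+\tfrac\gamma2\|u\|^2 .
$$

Define the energy

$$
\mathcal E_k=\Gamma_k+(1-p)F_{k-1}+\tfrac\beta2\|b^k\|^2 .
$$

In $\mathcal D\mathcal E_k$ the terms $\langle g,b\rangle$ and $F_{k-1}-F_k$ cancel. With (6), what remains is

$$
\mathcal D\mathcal E_k\le-\frac\eta2\|b\|^2-\frac{\|u\|^2}{20L}+16\kappa\|w\|^2+25\eta\chi^2. \tag{10}
$$

### C.3 The memory

We have $m^+=(I-P_k)(m-\frac p2u)+(1-\frac p2)P_ku$, and the two terms are orthogonal. Also $\|m-\frac p2u\|^2\le(1+\frac p2)(\|m\|^2+\frac p2\|u\|^2)$. Therefore

$$
\mathcal D\|m^k\|^2\le-\tfrac12\|m\|^2+\tfrac32\|u\|^2. \tag{11}
$$

### C.4 The distance to the solution set

Let $Z_k=\operatorname{dist}(z^k,X^*)$, and let $x^*$ be the projection of $z^k$ onto $X^*$. Convexity and (7) give

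$$
\langle g,z^k-x^*\rangle\ge F_k+(d-1)(F_k-F_{k-1})=\big(d-\tfrac12\big)(F_k-F_{k-1})+\tfrac12(F_k+F_{k-1}).
$$

Put $\mathcal W_k=\frac12Z_k^2+\gamma(d-\frac12)F_{k-1}$. Expand $Z_{k+1}^2\le\|z^{k+1}-x^*\|^2$ using (8), Lemma 1 and $\tilde g=b+u$:

$$
\mathcal D\mathcal W_k\le-\tfrac\eta2(F_k+F_{k-1})+\eta\chi Z_k+\gamma\eta\big(\|b\|^2+\|u\|^2\big)+\tfrac{\eta^2}2\|w\|^2. \tag{12}
$$

Moreover, $Z_k^2\le2\operatorname{dist}^2(x^k,X^*)+2\eta^2\|h\|^2$. Assumption 3 and $\mu\eta^2\le\kappa$ then give

$$
F_k\ge\tfrac\mu4Z_k^2-\kappa\big(\|b\|^2+\|m\|^2\big). \tag{13}
$$

### C.5 Combining the estimates

Let

$$
\Psi_k=\mathcal E_k+\tfrac\theta2\Gamma_k+80\kappa\|m^k\|^2+\mu\mathcal W_k .
$$

Add (10), $\frac\theta2\times$(9), $80\kappa\times$(11) and $\mu\times$(12). The terms are handled as follows.

- The terms in $w$ total at most $17\kappa\|w\|^2\le34\kappa(\|u\|^2+\|m\|^2)$.
- The coefficient of $\|u\|^2$ is then at most $154\kappa+\gamma\theta-\frac1{20L}\le\frac{155}{4096L}-\frac1{20L}<0$. This is the step that requires $\ell\eta^2\lesssim1/L$.
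- The terms in $F_k$ total $-\frac\theta4F_k$, to which we apply (13).
- The cross term satisfies $\theta\chi Z_k\le\frac{\theta\mu}{32}Z_k^2+8\eta\chi^2$.

The result is

$$
\mathcal D\Psi_k\le-\tfrac\theta4\Gamma_k-\tfrac\theta2F_{k-1}-\tfrac{\theta\mu}{32}Z_k^2-\tfrac\eta4\|b\|^2-5\kappa\|m\|^2+34\eta\chi^2 .
$$

Since $\Psi_k\le2\Gamma_k+2F_{k-1}+\frac\mu2Z_k^2+2\eta\|b\|^2+80\kappa\|m\|^2$, it follows that

$$
\mathbb E\Psi_{k+1}\le\Big(1-\frac{\gamma\mu}{16}\Big)\mathbb E\Psi_k+34\gamma\chi^2 .
$$

Also $\Psi_{N+1}\ge(1-p)F_N\ge F_N/2$. Hence

$$
\mathbb EF_N\le2e^{-\gamma\mu N/16}\,\Psi_0+1088\,\chi^2/\mu .
$$

It remains to bound $\Psi_0$. The vectors $h^0$, $b^0$ and $m^0$ have norm at most $\|g^0\|+\chi$. Use part 1 of Lemma 2 for $\Gamma_0$, smoothness for $F_{-1}$, and (13) for $Z_0$. With $\|g^0\|^2\le2LF_0$, this gives

$$
\Psi_0=\mathcal O\big(F_0+\eta\|g^0\|^2+\eta\chi^2\big)=\mathcal O\big(\sqrt{L/\ell}\,F_0+\chi^2/\mu\big).
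$$

Theorem 2 now follows from (3).

With the parameters of Corollary 1, $\chi^2/\mu\le4c_1^2\varepsilon$. The algorithm makes $2d+2N$ oracle calls, and solving for $N$ proves the corollary. ∎

## D Proof of Theorem 3 and Corollary 2

The constants are chosen in this order: first those of Section D.1, then a large gain $G$, and last a lower bound $n_0$ on the block size.

### D.1 Two reference trajectories

**Slow motion.** Let $\varphi(R,\lambda)=(R-\lambda)_++(-R-\lambda)_+$. This function is nonnegative, Lipschitz and positively homogeneous. For a given function $R(t)\ge0$, consider

$$
\ddot s_1+\dot s_1=s_2-s_1+\varphi(R(t),s_1),\qquad \ddot s_2+\dot s_2=s_1-s_2. \tag{14}
$$

Let $\sigma=(\sigma_1,\sigma_2)$ be the solution with zero initial data for

$$
R(t)=R_*(t):=\Big(\frac12\int_0^t\lambda^2e^{-\lambda}\,d\lambda\Big)^{1/2}.
$$

As $t\downarrow0$ we have $R_*\sim t^{3/2}/\sqrt6$, and Gronwall's inequality gives $(\sigma,\dot\sigma)=O(t^{5/2})$. Thus $\ddot\sigma_1\sim R_*$. The second equation similarly gives $(\sigma_2,\dot\sigma_2)=O(t^{9/2})$ and $\ddot\sigma_2\sim\sigma_1$.

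Both components are therefore positive for small $t>0$, with $\dot\sigma_1/\sigma_1\sim7/(2t)$ and $\dot\sigma_2/\sigma_2\sim11/(2t)$. Fix $T\in(0,\frac12]$ such that on $(0,T]$ both are positive and $\sigma_2/\sigma_1$ has positive derivative.

Let $\nu$ be the unit vector along $(\sigma_2(T),-\sigma_1(T))$, and put $q_*=\langle\nu,\sigma\rangle$. Then

$$
\nu_1>0,\qquad q_*>0\ \text{ on }(0,T),\qquad q_*(T)=0,\qquad m:=-\dot q_*(T)>0. \tag{15}
$$

**Impact.** For $\alpha\in(0,\frac12]$, consider

$$
Q''=(\alpha Y-Q)_+,\qquad Y''=-Y-\alpha(\alpha Y-Q)_+. \tag{16}
$$

Let $Z_*=(Q,Q',Y,Y')$ be the solution with $Z_*(0)=(0,-1,0,0)$.

In the variables $(Q,Y/\alpha)$ the system extends continuously to $\alpha=0$. Its solution there is $Q=-\sin t$ and $Y/\alpha=\frac12(t\cos t-\sin t)$ on $[0,\pi]$. Afterwards $Q=t-\pi$, and $Y/\alpha$ oscillates freely with amplitude $\pi/2$. By continuity we can fix a small $\alpha>0$ for which

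$$
0<\rho_*:=\|(Y,Y')(2\pi)\|<\min\{Q(2\pi),\,Q'(2\pi)\}. \tag{17}
$$

Finally, set

$$
C_0=2+\max_{[0,1]}\big(\|\sigma\|+\|\dot\sigma\|\big)+m\max_{[0,2\pi]}\|Z_*\|,\qquad K=\max\Big\{\frac{2C_0}{m\rho_*},\ \frac3{\nu_1}\Big\}.
$$

### D.2 The function

Let $G\ge1$, $n\ge3$ and $d\ge3n$. We use the step $\gamma=\eta/d$, where

$$
\eta=\sqrt{G/n},\qquad \omega=\sqrt{\eta n},\qquad\text{so that}\qquad \eta\omega^2=G,\quad p\omega^2\le\eta .
$$

Let $u_1,u_2,u_3$ be the indicator vectors of three disjoint blocks of $n$ coordinates, each divided by $\sqrt n$. Put

$$
s=(\langle u_1,x\rangle,\langle u_2,x\rangle),\qquad r=\langle u_3,x\rangle,\qquad q=\langle\nu,s\rangle .
$$

With the cone $\mathcal K=\{(y,\lambda):\|y\|\le\lambda\}$, define

$$
f_n(x)=\frac12\|x\|^2+\operatorname{dist}^2\Big(\big(x,\tfrac{s_1}{\sqrt\eta}\big),\mathcal K\Big)+\frac{(s_1-s_2)^2}{2\eta}+\frac n2r^2+\frac n2(\alpha r-q)_+^2 .
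$$

This function is $1$-strongly convex, is minimized at $0$, and is positively homogeneous of degree two.

The squared distance to a convex set is $2$-smooth, and $1/\eta\le n$. The five terms therefore have coordinate constants at most $1,4,1,1,1$. Their global constants are at most $1$, $2+2n$, $2n$, $n$, $2n$. So Assumptions 1 and 2 hold with $\ell=8$ and $L=8n$.

Put $v^k=-\eta h^k$ and $a^k=-\eta\tilde g^k$. Algorithm 1 becomes

$$
v^{k+1}=v^k+P_k(a^k-v^k),\qquad x^{k+1}=x^k+pv^{k+1}. \tag{18}
$$

We write $\dot s,\dot r,\dot q$ for the functionals $s,r,q$ evaluated at $v$ instead of $x$.

One has $\operatorname{dist}^2((y,\lambda),\mathcal K)=\frac12(\|y\|-\lambda)_+^2+\frac12(-\|y\|-\lambda)_+^2$. With $R=\sqrt\eta\|x\|$, it follows that

$$
\begin{aligned}
a={}&\big[s_2-s_1+\varphi(R,s_1)\big]u_1+(s_1-s_2)u_2-\omega^2ru_3\\
&+\omega^2(\alpha r-q)_+\,(\nu_1u_1+\nu_2u_2-\alpha u_3)+a',
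\end{aligned} \tag{19}
$$

where $\|a'\|\le3\sqrt\eta\,(R+|s_1|)+\eta\chi$. We call the term containing $(\alpha r-q)_+$ the *wall term*.

Define the *amplitude* and the *size* of a state $(x,v)$ by

$$
\rho=\|(\omega r,\dot r)\|,\qquad S=\max\big\{\|s\|,\ \|\dot s\|,\ \rho,\ \omega(-q)_+,\ \sqrt\eta\|x\|,\ \sqrt\eta\|v\|\big\}.
$$

Call the state *charged* if

$$
\rho\ge\chi,\qquad S\le K\rho,\qquad \|v\|_\infty\le\rho,\qquad \omega q\ge\rho,\qquad \dot q\ge\rho .
$$

### D.3 One cycle

**Lemma 3.** *There are absolute constants $G$ and $n_0$ such that the following holds for $n\ge n_0$ and $d\ge3n$. From any charged state, with probability $1-O(n^{-1/4})\ge\frac12$, the process (18) reaches within $d$ iterations a charged state whose amplitude is at least twice as large.*

*Proof.* By homogeneity we may divide $x$, $v$ and the finite-difference errors by the initial amplitude. So we assume that $\rho=1$ initially and $\chi\le1$. Time is $t=kp$, and sequences are extended as step functions.

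The symbols $O(\cdot)$ and $o(1)$ refer to $n\to\infty$ with $G$ fixed. They are uniform in $d$, in time and in the initial state. The symbol $O_K(1)$ denotes a bound that does not depend on $G$ and holds for all large $n$.

**Step 1: the random fluctuations are small.** Let $t_*$ be the first time at which $S>G$ or $t=1$. Before $t_*$, formula (19) gives

$$
\|a\|+\|v\|=O(\omega),\qquad \|a\|_\infty=O(\sqrt\eta),\qquad \langle x,a\rangle=O(1).
$$

Each entry of $v$ is either an initial entry or an earlier entry of $a$. Hence $\|v\|_\infty\le1$ up to and including $t_*$.

Put $\mathsf A=\eta\|v\|^2$, $\mathsf B=\eta\langle x,v\rangle$ and $\mathsf C=\eta\|x\|^2=R^2$. With $i=i_k$, (18) gives the following increments.

| Increment | Value | Conditional mean |
|---|---|---|
| $\langle u_j,v^+-v\rangle$ | $(u_j)_i(a_i-v_i)$ | $p\langle u_j,a-v\rangle$ |
| $\mathsf A^+-\mathsf A$ | $\eta(a_i^2-v_i^2)$ | $p(\eta\lVert a\rVert^2-\mathsf A)$ |
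| $\mathsf B^+-\mathsf B-p\mathsf A^+$ | $\eta x_i(a_i-v_i)$ | $p(\eta\langle x,a\rangle-\mathsf B)$ |

In addition, $\mathsf C^+-\mathsf C=2p\mathsf B^+-p^2\mathsf A^+$.

The conditional second moments in the three rows are at most

$$
p\|a-v\|^2/n,\qquad p\eta^2(\|a\|^2+\|v\|^2),\qquad 4p\eta^2\|x\|^2 .
$$

Each is $O(p\eta)$. The sums of the centered increments, stopped at $t_*$, are thus martingales with second moment $O(\eta)$.

We need one more martingale. Let $\zeta^k$ be the centered increment of $\dot r$, and put

$$
J=\begin{pmatrix}0&\omega\\-\omega&-1\end{pmatrix}.
$$

The symmetric part of $J$ has norm one, so $\|e^{tJ}\|\le e^{|t|}$. The stopped martingale $\sum_ke^{-(k+1)pJ}(p\omega,1)^\top\zeta^k$ therefore also has second moment $O(\eta)$.

By Doob's inequality, all these martingales stay below $\eta^{1/4}$ in norm with probability $1-O(\sqrt\eta)=1-O(n^{-1/4})$. We work on this event. The rest of the proof is deterministic.

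**Step 2: motion away from the wall.** Let $t_1$ be the first time at which $\omega q<1$, or $\rho>2$, or $t=t_*$. Before $t_1$ we have $\alpha\omega r\le1\le\omega q$, so the wall term vanishes. The following four estimates hold on $[0,t_1]$.

*(a) The oscillation.* For $X=(\omega r,\dot r)^\top$, equations (18) and (19) give

$$
X^{k+1}=e^{pJ}X^k+(p\omega,1)^\top\zeta^k+O(p\sqrt\eta+p^2\omega^2).
$$

Summing over at most $d$ steps gives $X(t)=e^{tJ}X(0)+o(1)$.

Let $\omega'=\sqrt{\omega^2-1/4}$. Since $(J+\frac12I)^2=-\omega'^2I$, the matrix $e^{tJ}$ equals $e^{-t/2}$ times a rotation through the angle $\omega't$, up to $O(1/\omega)$. Hence

$$
\rho(t)\le1+o(1),\qquad \int_0^t(\omega r)^2\,dt'=\frac12\int_0^te^{-t'}\,dt'+o(1).
$$

*(b) The growth of $\|x\|$.* By (19), $\eta\|a\|^2=G(\omega r)^2+o(1)$. By Step 1 and (a), the triple $(\mathsf A,\mathsf B,\mathsf C)$ solves, up to $o(1)$, the linear system

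$$
\mathsf A'=\tfrac G2e^{-t}-\mathsf A,\qquad \mathsf B'=\mathsf A-\mathsf B,\qquad \mathsf C'=2\mathsf B .
$$

Its initial values are at most $K^2$ in absolute value. Therefore $\mathsf A=\frac G2te^{-t}+O_K(1)$ and $\mathsf C=GR_*^2+O_K(1)$. Taking the square root gives $R=\sqrt G\,R_*+O_K(1)$.

*(c) The slow variables.* The pair $(s,\dot s)$ solves (14) up to $o(1)$. By homogeneity, $\sqrt G\,\sigma$ solves (14) for $R=\sqrt G\,R_*$. The Lipschitz constant of (14) is absolute, so (b) and Gronwall's inequality give

$$
(s,\dot s)=\sqrt G\,(\sigma,\dot\sigma)+O_K(1). \tag{20}
$$

*(d) No early return to the wall.* View (14) as a linear system with a fixed $4\times4$ matrix $\mathsf M$, forced by $\varphi\ge0$. Then

$$
(s,\dot s)(t)=e^{t\mathsf M}(s,\dot s)(0)+\int_0^te^{(t-t')\mathsf M}(0,0,1,0)^\top\varphi\,dt'+o(1).
$$

The $\dot q$-component of the first term is at least $1-t\,O_K(1)$. The $\dot q$-component of the kernel equals $\nu_1>0$ at $t'=t$.

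So there is $t_0\in(0,T)$, independent of $G$, such that $\dot q\ge\frac12$ on $[0,\min\{t_0,t_1\}]$. Since $q^{k+1}=q^k+p\dot q^{k+1}$ exactly, we have $\omega q\ge1$ on that interval.

**Step 3: arrival at the wall.** One iteration changes $\omega q$ by $O(p\omega)=o(1)$, so $q>0$ on $[0,t_1]$. For large $G$, estimates (a)–(c) give $\rho<2$ and $S\le C_0\sqrt G<G$ on this interval.

By (15), $q_*$ is negative just after $T$. Hence (20) forces $t_1$ to lie below any fixed number greater than $T$, once $G$ is large. In particular $t_1<\frac34$. The only condition that can have triggered $t_1$ is therefore $\omega q<1$, and so $\omega q(t_1)=1-o(1)$.

By (d), $t_1>t_0$. By (20), $|q_*(t_1)|\le O_K(1)/\sqrt G$. Now (15) shows that $t_1\to T$ as $G\to\infty$.

Write $\approx$ for equality up to an error that can be made an arbitrarily small multiple of $\sqrt G$, by taking first $G$ and then $n$ large. We have shown that

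$$
(\omega q,\dot q,\omega r,\dot r)(t_1)\approx m\sqrt G\,(0,-1,0,0). \tag{21}
$$

**Step 4: the impact.** Let $t_2=t_1+2\pi/\omega<1$. On $[t_1,\min\{t_2,t_*\}]$ use the fast time $\omega(t-t_1)$, whose mesh is $p\omega=o(1)$.

In this time, friction and all terms of (19) without the factor $\omega^2$ contribute only $O(1/\omega)$. By Step 1, the vector $(\omega q,\dot q,\omega r,\dot r)$ therefore solves (16) up to $o(1)$. Homogeneity, (21) and Gronwall's inequality give

$$
(\omega q,\dot q,\omega r,\dot r)(t)\approx m\sqrt G\,Z_*(\omega(t-t_1)).
$$

The quantities $s$, $\mathsf A$, $\mathsf C$ and the component of $\dot s$ orthogonal to $\nu$ have drift $O(1)$. They change by $o(1)$ on this short interval. Hence $S\le C_0\sqrt G<G$ throughout, which shows that $t_*>t_2$.

At time $t_2$ we have $\rho\approx m\rho_*\sqrt G$. For large $G$, this yields

$$
\rho\ge\tfrac12m\rho_*\sqrt G\ge2,\qquad S\le C_0\sqrt G\le K\rho,\qquad \max\{\chi,\|v\|_\infty\}\le1\le\rho .
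$$

The strict inequalities in (17) give $\omega q\ge\rho$ and $\dot q\ge\rho$. So the state at $t_2$ is charged, and its amplitude is at least $2$. ∎

### D.4 Divergence on $f_n$

The algorithm starts with $v^0=a^0$, so we need a charged state of this form. Take a unit vector $u_0$ orthogonal to $u_1,u_2,u_3$, and set

$$
x^0=2\chi\left[\frac2{\nu_1\sqrt\eta}\,u_0+\frac2\omega(\nu_1u_1+\nu_2u_2)+\frac1{\omega^2}u_3\right].
$$

Divide the state by $2\chi$. Then $R=2/\nu_1+o(1)$, $s=o(1)$, $\omega r=o(1)$ and $\omega q=2$. The wall term vanishes, and (19) gives

$$
\dot s=(2/\nu_1,0)+o(1),\qquad \dot r=-1+o(1),\qquad \|v\|_\infty+\sqrt\eta\|v\|=o(1).
$$

Thus $\rho=1+o(1)$, $\dot q=2+o(1)$ and $S=2/\nu_1+o(1)$. After enlarging $n_0$ if necessary, the initial state is charged.

The pair $(x^k,v^k)$ is a Markov chain. Apply Lemma 3 repeatedly, using the strong Markov property. With probability at least $2^{-j}$, the amplitude reaches $2^j\rho_0$ within $jd$ iterations. Hence

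$$
\sum_{k\le jd}\mathbb E\rho_k^2\ge2^j\rho_0^2\qquad\text{for all }j .
$$

For $k\ge1$ we have $\rho_k\le\omega\|x^k\|+d\|x^k-x^{k-1}\|$. If $\mathbb E\|x^k\|^2$ were bounded, the sum would grow at most linearly in $j$. Since $f_n(x)\ge\frac12\|x\|^2$, we conclude that $\sup_k\mathbb Ef_n(x^k)=\infty$.

### D.5 Proof of Theorem 3

Let $\ell$, $L$, $\mu$ and $\gamma$ now be the parameters of the theorem. Put

$$
\bar\eta=\gamma d\ell,\qquad C_1=4n_0+64G+4,\qquad C=\sqrt{3C_1},\qquad c=\sqrt{G/C_1}\le\tfrac18 .
$$

If $\bar\eta>2$, take $f=\frac\ell2\|x\|^2$. Then $\gamma\ell(d-\frac12)>1$, which means $B_{ii}>1/d$. Part 2 of Theorem 1 applies.

If $\bar\eta\le2$, take

$$
n=\big\lceil\max\{n_0,\,64G/\bar\eta^2\}\big\rceil\le C_1/\bar\eta^2,\qquad \lambda=\frac{\ell\sqrt{G/n}}{\bar\eta},\qquad f=\lambda f_n .
$$

The bounds on $n$ give $c\ell\le\lambda\le\ell/8$. The hypothesis $\bar\eta\ge C\sqrt{\ell/L}$ gives $3n\le L/\ell\le d$.

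So $f$ is $\mu$-strongly convex, its coordinate constant is at most $8\lambda\le\ell$, and its global constant is at most $8n\lambda\le L$. Algorithm 1 on $f$ with step $\gamma$ produces the same points $x^k$ as on $f_n$ with step $\lambda\gamma=\sqrt{G/n}/d$. By Section D.4 it diverges. ∎

### D.6 Proof of Corollary 2

By Theorem 3 and the first case of its proof, such a step satisfies $\gamma<C/(d\sqrt{L\ell})$ and $\gamma d\ell\le2$. Since $\mu\le\ell/8$, we have $2\gamma\mu\le p/2$.

On $f=\frac\mu2\|x\|^2$ the means are $\mathbb Ex^k=\lambda_kx^0$ and $\mathbb Eh^k=\mu\lambda_k'x^0$, where $\lambda_0=\lambda_0'=1$ and

$$
\lambda_{k+1}'=(1-p)\lambda_k'+p\lambda_k,\qquad \lambda_{k+1}=\lambda_k-\gamma\mu\lambda_{k+1}' .
$$

Suppose that $0\le\lambda_k'\le2\lambda_k$. Then $0\le\lambda_{k+1}'\le(2-p)\lambda_k$ and

$$
\lambda_{k+1}\ge(1-2\gamma\mu)\lambda_k\ge\big(1-\tfrac p2\big)\lambda_k\ge\tfrac12\lambda_{k+1}' .
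$$

By induction, $\lambda_N\ge(1-2\gamma\mu)^N$. Jensen's inequality gives $\mathbb EF_N\ge(1-2\gamma\mu)^{2N}F_0\ge e^{-8\gamma\mu N}F_0$. Hence $\mathbb EF_N\le\varepsilon$ requires

$$
N\ge\frac{d\sqrt{L\ell}}{8C\mu}\log\frac{F_0}\varepsilon .\qquad∎
$$
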